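\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bs}{\boldsymbol{\beta}^{\star}}
\newcommand{\bh}{\widehat{\boldsymbol{\beta}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
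\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ecvx}{\epsilon_{\mathrm{cvx}}}
\DeclareMathOperator{\sgn}{sgn}

\title{How much expansion does convex block-sparse recovery need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model expander is a sparse binary matrix whose columns expand on every block-sparse set. Non-convex algorithms recover block-sparse vectors from such a matrix once its expansion constant $\epsilon$ is below an absolute constant. The known convex guarantee, for $\ell_{2,1}$-minimization, requires $\epsilon<1/(4g+2)$, where $g$ is the block size. We ask how much of this gap is forced by convexity.

We show that the best convex regularizer tolerates exactly $\epsilon=(\frac12+o(1))\ln\ln g/\ln g$. A sorted $\ell_1$-norm with logarithmic weights inside each block attains this value, and an explicit family of expanders rules out anything better. In particular, no convex regularizer matches the non-convex algorithms. The same two arguments give the threshold $(1+o(1))/\sqrt g$ for the $\ell_{2,1}$-norm. They also give, up to a constant factor, the threshold at which some mixed norm achieves a prescribed approximation factor $C>2$.
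\end{abstract}

\section{Introduction}

Suppose that a vector $\bs\in\R^p$ is observed through $\y=\X\bs$, where $\X\in\R^{n\times p}$ and $n<p$. The coordinates are partitioned into $M$ known blocks of size $g$, and $\bs$ is \emph{$k$-block sparse}, that is, supported on at most $k$ blocks, or is close to such a vector \cite{BCDH,YL}. The convex approach is to choose a regularizer $f$ suited to this model and solve
\begin{equation}\label{eq:program}
\min_{\bb} f(\bb)\quad\text{subject to: }\ \y=\X\bb .
\end{equation}
We study the choice of $f$ when $\X$ is an expander matrix. We first recall the relevant matrices and what is known about them, and then describe our contributions.

\medskip\noindent\textbf{Expanders and model expanders:}
For a binary matrix and a set $\cW$ of its columns, let $\Gamma(\cW)$ be the set of rows that have a one in some column of $\cW$.

\begin{definition}\label{def:exp}
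Let $\X\in\{0,1\}^{n\times p}$ have $d$ ones in each column, and let $\epsilon\in(0,1/2)$. Then $\X$ is a \emph{$(K,d,\epsilon)$-model expander} if
\begin{equation}\label{eq:exp}
|\Gamma(\cW)|\ge(1-\epsilon)\,d\,|\cW|
\end{equation}
for every $\cW$ contained in a union of $K$ blocks. It is an \emph{ordinary expander of order $s$} if \eqref{eq:exp} holds whenever $|\cW|\le s$.
\end{definition}

With an ordinary expander of order $2kg$ and $\epsilon<1/6$, $\ell_1$-minimization recovers all $kg$-sparse vectors \cite{BGIKS}. This takes $O(kg\ln(M/k))$ rows and ignores the blocks. Model expanders were introduced to exploit them: for constant $\epsilon$ and $K/k$, they exist with $O(kg(1+\log_g(M/k)))$ rows \cite{IR}. They satisfy the \emph{model RIP-1}
\begin{equation}\label{eq:rip}
(1-2\epsilon)\,d\,\|\bb\|_1\le\|\X\bb\|_1\le d\,\|\bb\|_1\qquad\text{for all $K$-block sparse }\bb .
\end{equation}
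So, if $K\ge2k$, the measurements determine a $k$-block sparse $\bs$ for every $\epsilon<1/2$. A non-convex thresholding algorithm finds it efficiently when $K$ is a constant multiple of $k$ and $\epsilon$ is below an absolute constant \cite{BBC,BKS}.

\medskip\noindent\textbf{Convex recovery:}
Kyrillidis, Bah, Hasheminezhad, Tran-Dinh, Baldassarre and Cevher \cite{KBH} analyzed \eqref{eq:program} for expanders, taking for $f$ the $\ell_{2,1}$-norm. Their argument uses expansion on unions of $2k$ blocks and requires
\begin{equation}\label{eq:old}
\epsilon<\frac1{4g+2}.
\end{equation}
Thus their feasible range of $\epsilon$ shrinks as the blocks grow. Nothing similar happens under the Euclidean block RIP, where an absolute constant suffices for all $g$ \cite{EM,TG}. The loss in \eqref{eq:old} could come from the proof, from the choice of norm, or from convexity itself.

\subsection{Contributions}

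We show that each of the three accounts for part of the loss, and we determine each part. For $K=2k$, $k\ge2$ and $g\to\infty$, the largest admissible $\epsilon$ is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Regularizer & Guarantee & Threshold for $\epsilon$\\
\midrule
$\ell_{2,1}$-norm & exact recovery & $(1+o(1))/\sqrt g$\\
best mixed norm & approximation factor $C>2$ & $\Theta\Big(\exp\Big(-\sqrt{\ln\frac{C+2}{C-2}\cdot\ln g}\,\Big)\Big)$\\
best convex function & exact recovery & $(\frac12+o(1))\ln\ln g/\ln g$\\
\bottomrule
\end{tabular}
\end{center}

We also determine what is gained by assuming expansion on more blocks. For exact recovery, a constant $\epsilon$ becomes admissible only when $K/k$ is a power of $g$. As that power decreases, the threshold steps through the values $\frac13,\frac15,\frac17,\dots$.

All positive results come from one inequality, Lemma~\ref{lem:scale}. It compares the $t$ largest entries of the active blocks with about $\epsilon t$ largest entries of the other blocks. Summing it over a geometric sequence of scales produces the optimal norm. The negative results come from expanders built so that a loss of the same size occurs at every scale.

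\section{Preliminaries}

The set of blocks is $\cM$, so $|\cM|=M$ and $p=Mg$. For a set $\cS$ of blocks or of coordinates, $\z_\cS$ is the restriction of $\z$ to it, and $\cS^c$ is its complement. Throughout, $M\ge K\ge2k$, and
\begin{equation}\label{eq:par}
R:=\frac Kk,\qquad \eta:=\frac{\epsilon}{1-\epsilon},\qquad r:=\frac{\eta}{R-1}.
\end{equation}
Note that $r\le\eta<1$.

\medskip\noindent\textbf{Mixed norms:}
A \emph{mixed norm} has the form $\|\bb\|=\sum_{\cG\in\cM}\|\bb_\cG\|_{(\cG)}$, with an arbitrary norm on each block. An example is $\|\bb\|_{q,1}=\sum_\cG\|\bb_\cG\|_q$. The error of best $k$-block approximation is
\[
\sigma_k(\bb):=\min_{\cS\subseteq\cM,\ |\cS|=k}\|\bb_{\cS^c}\| .
\]
It carries the same subscript as the norm.

\medskip\noindent\textbf{A multiscale norm:}
For a vector $\vv$ and $s>0$, let $v^{\downarrow}(s)$ be the $\lceil s\rceil$-th largest of the $|v_j|$, or zero if $s$ exceeds the dimension. For real $t\ge0$, put
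\begin{equation}\label{eq:h}
h(\vv,t):=\int_0^t v^{\downarrow}(s)\,ds=\max\Big\{\sum_j e_j|v_j| \ :\ 0\le e_j\le1,\ \sum_j e_j\le t\Big\}.
\end{equation}
For $t>0$ this is a norm in $\vv$. As a function of $t$ it is nondecreasing, concave, and linear between consecutive integers. For $\vv\in\R^g$ it equals $t\|\vv\|_\infty$ when $t\le1$ and $\|\vv\|_1$ when $t\ge g$.

Given $\rho\in(r,1]$, define
\begin{equation}\label{eq:norm}
\|\bb\|_*:=\sum_{\cG\in\cM}\Big(\frac{\|\bb_\cG\|_1}{1+\rho}+\sum_{\ell\ge1}\rho^{-\ell}\,h(\bb_\cG,gr^\ell)\Big),
\qquad
\Lambda_\rho:=\sum_{\ell\ge0}\rho^{-\ell}\min\{1,gr^\ell\}.
\end{equation}
Both series converge. On each block, $\|\cdot\|_*$ is a sorted $\ell_1$-norm in the sense of \cite{SLOPE}, so minimizing it is a linear program. For $\rho=1$ and $r\le1/2$, the $i$-th largest entry of a block has weight $\ln(g/i)/\ln(1/r)+O(1)$.

\section{Problem statement}

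We keep the matrices and the form of the program, and let the regularizer vary.

\medskip\noindent\textsc{Question:} {\it Fix $g$, $k$ and $K$. For which $\epsilon$ is there, for every $M$, a convex function $f:\R^p\to\R$ with the following property: for every $(K,d,\epsilon)$-model expander $\X$, of any degree $d$ and with $n<p$, every $k$-block sparse $\bs$ is the unique solution of \eqref{eq:program}?}

\medskip
Let $\ecvx$ be the supremum of these $\epsilon$. Let $\epsilon_{q,1}$ be the same supremum when $f$ must be $\|\cdot\|_{q,1}$. To cover guarantees of the form proved in \cite{KBH}, let $\epsilon_C$ be the supremum when $f$ must be a mixed norm and every solution $\bh$ must satisfy
\begin{equation}\label{eq:stable}
\|\bh-\bs\|\le C\,\sigma_k(\bs)\qquad\text{for all }\bs\in\R^p,
\end{equation}
with both sides measured in that norm.

\begin{remark}
The function $f$ may depend on the model and on $\epsilon$, but not on $\X$. Otherwise the question degenerates. Indeed, let $f$ be the gauge of the convex hull of $\{\x: \x\text{ is $k$-block sparse},\ \|\X\x\|_2=1\}$. Then $f(\bb)\ge\|\X\bb\|_2$. By \eqref{eq:rip} and strict convexity of the Euclidean ball, equality holds exactly for $k$-block sparse $\bb$. So this $f$ works for every $\epsilon<1/2$, but it only restates the search over supports.
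\end{remark}

\section{Main results}

The following theorem answers the question.

\begin{theorem}\label{thm:main}
Let $g\to\infty$, where $k$ and $K\ge2k$ may depend on $g$, and put $\theta:=\ln(R\ln g)/\ln g$.
\begin{itemize}
\item[(a)] If $\theta\to0$, then $\ecvx=(1+o(1))\,\theta/2$. In particular, for bounded $R$,
\[
\ecvx=\Big(\frac12+o(1)\Big)\frac{\ln\ln g}{\ln g}.
\]
\item[(b)] If $\theta\to\theta_0\in(0,\infty)$ and $1/\theta_0$ is not an integer, then $\ecvx\to1/(2\lceil1/\theta_0\rceil+1)$.
\item[(c)] If $R$ is bounded and $C>2$ is fixed, then $\epsilon_C=\Theta\big(e^{-\sqrt{\kappa\ln g}}\big)$, where $\kappa:=\ln\frac{C+2}{C-2}$.
\item[(d)] If $k\ge2$ and $q\in(1,\infty)$ is fixed, then $\epsilon_{q,1}=(1+o(1))\,g^{-(1-1/q)}$.
\end{itemize}
\end{theorem}

It follows from three non-asymptotic statements. The first is a guarantee for the norm \eqref{eq:norm}.

\begin{theorem}\label{thm:pos}
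Let $\X$ be a $(K,d,\epsilon)$-model expander, let $\rho\in(r,1]$, and assume that
\[
\mu:=\frac{\rho}{1+\rho}-\eta\Lambda_\rho>0 .
\]
Let $\bs,\bh\in\R^p$ satisfy $\|\bh\|_*\le\|\bs\|_*$, and put $\nu:=\frac{\Lambda_\rho}{(1-\epsilon)d}\|\X(\bh-\bs)\|_1$. Then
\[
\|\bh-\bs\|_1\le\frac{2\sigma_k(\bs)_*+\nu}{\mu}.
\]
If $\rho<1$, then also
\[
\|\bh-\bs\|_*\le\frac{2(1+\rho)}{1-\rho}\,\sigma_k(\bs)_*+\frac{2\nu}{1-\rho}.
\]
\end{theorem}

Solutions of \eqref{eq:program} have $\nu=0$. If $\y$ contains noise of $\ell_1$-norm at most $\gamma$, one minimizes subject to $\|\y-\X\bb\|_1\le\gamma$, and the theorem applies with $\|\X(\bh-\bs)\|_1\le2\gamma$. The second statement is the matching obstruction.

\begin{theorem}\label{thm:neg}
Let $L\ge1$, $B\ge2$ and $1\le b\le B$ be integers with $g\ge4B^{L-1}$ and $M\ge k(B+1)$. Put
\[
a:=\frac Bb,\qquad \epsilon_0:=\Big(1+(1+a)\sum_{\ell=0}^{L-1}a^\ell\Big)^{-1},\qquad \epsilon:=\epsilon_0+\frac RB,
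\]
and assume that $\epsilon<1/2$.
\begin{itemize}
\item[(i)] Let $b=B$, so that $\epsilon_0=1/(2L+1)$. For every convex $f:\R^p\to\R$ there are a $(K,d,\epsilon)$-model expander $\X$, a nonzero $k$-block sparse $\bs$, and a vector $\bb'$ supported on other blocks, such that $\X\bb'=\X\bs$ and $f(\bb')\le f(\bs)$.
\item[(ii)] For every mixed norm there are a $(K,d,\epsilon)$-model expander $\X$ and a vector $\bs$ such that \eqref{eq:program} has a unique solution $\bh$, this solution differs from $\bs$, and
\[
\|\bh-\bs\|\ge\frac{2(B+b)}{B-b+2}\,\sigma_k(\bs).
\]
\end{itemize}
In both parts one can take $n<p$ when $M$ is large enough in terms of the other parameters.
\end{theorem}

The third statement treats the $\ell_{q,1}$-norms. The case $q=2$ is the program of \cite{KBH}.

\begin{theorem}\label{thm:lq}
Let $q\in(1,\infty)$ and $\alpha:=1-1/q$.
\begin{itemize}
\item[(i)] Let $\X$ be a $(K,d,\epsilon)$-model expander with
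\[
\rho_q:=r^\alpha+(1+r^\alpha)\frac{\epsilon\, g^\alpha}{1-2\epsilon}<1 .
\]
Then $\ell_{q,1}$-minimization satisfies \eqref{eq:stable} with $C=2(1+\rho_q)/(1-\rho_q)$.
\item[(ii)] If $k,g\ge2$ and $1/(2+g^\alpha)<\epsilon<1/2$, then for all large $M$ there are a $(K,d,\epsilon)$-model expander with $n<p$ and a $2$-block sparse vector that is not an $\ell_{q,1}$-minimizer for its measurements. The matrix can be taken to be an ordinary expander of order $Kg$.
\end{itemize}
\end{theorem}

\section{Proof of Theorem \ref{thm:pos}}

Put $\z:=\bh-\bs$, and let $\cS$ be a set of $k$ blocks attaining $\sigma_k(\bs)$. For any mixed norm, $\|\bh\|\le\|\bs\|$ and the triangle inequality give
\[
\|\bs_\cS\|+\|\bs_{\cS^c}\|\ge\|\bs_\cS\|-\|\z_\cS\|+\|\z_{\cS^c}\|-\|\bs_{\cS^c}\|,
\]
that is,
\begin{equation}\label{eq:cone}
\|\z_{\cS^c}\|\le\|\z_\cS\|+2\sigma_k(\bs).
\end{equation}
We need a bound in the opposite direction, and the next lemma supplies it. Its proof enlarges $\cS$ by the blocks with the largest overlap and then builds a dual vector from a matching. This adapts a device of Feldman et al.\ \cite{FMSSW} for linear programming decoding.

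\begin{lemma}\label{lem:scale}
Let $\X$ be a $(K,d,\epsilon)$-model expander, let $\cS$ be a set of $k$ blocks, and let $\cA$ be a set of coordinates in these blocks. For every $\z\in\R^p$,
\begin{equation}\label{eq:lemma}
\|\z_\cA\|_1\le\sum_{\cG\notin\cS}h\Big(\z_\cG,\frac{r|\cA|}{k}\Big)+E(\z),
\qquad\text{where } E(\z):=\eta\|\z\|_1+\frac{\|\X\z\|_1}{(1-\epsilon)d}.
\end{equation}
\end{lemma}

\begin{proof}
For a block $\cG\notin\cS$ and $j\in\cG$, define
\[
c_j:=\frac{|\Gamma(j)\cap\Gamma(\cA)|}{d},\qquad e_j:=\frac{(c_j-\epsilon)_+}{1-\epsilon}\in[0,1],\qquad u_\cG:=\sum_{j\in\cG}e_j .
\]
Let $\cS'$ consist of the $K-k$ blocks outside $\cS$ with the largest $u_\cG$. Let $\cT$ be the set of coordinates in these blocks with $c_j>\epsilon$. The set $\cA\cup\cT$ lies in $K$ blocks, so
\[
(1-\epsilon)d\,(|\cA|+|\cT|)\le|\Gamma(\cA\cup\cT)|\le d|\cA|+d\sum_{j\in\cT}(1-c_j).
\]
Hence $\sum_{j\in\cT}(c_j-\epsilon)\le\epsilon|\cA|$, which says that $\sum_{\cG\in\cS'}u_\cG\le\eta|\cA|$. By the choice of $\cS'$,
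\begin{equation}\label{eq:u}
u_\cG\le\frac{\eta|\cA|}{K-k}=\frac{r|\cA|}{k}\qquad\text{for all }\cG\notin\cS\cup\cS'.
\end{equation}

Let $\cU$ be the union of the $K$ blocks in $\cS\cup\cS'$. Form a network with an arc of capacity $(1-\epsilon)d$ from a source to each $j\in\cU$, an arc of infinite capacity from $j$ to each row in $\Gamma(j)$, and an arc of capacity $1$ from each row to a sink. A finite cut whose source side meets $\cU$ in $\cW$ has capacity at least
\[
(1-\epsilon)d\,|\cU\setminus\cW|+|\Gamma(\cW)|\ge(1-\epsilon)d\,|\cU| .
\]
By the max-flow min-cut theorem, there are numbers $\pi_{ij}\ge0$, for $j\in\cU$, that vanish unless $i\in\Gamma(j)$ and satisfy
\[
\sum_i\pi_{ij}=(1-\epsilon)d\quad\text{for each } j\in\cU,\qquad \sum_{j\in\cU}\pi_{ij}\le1\quad\text{for each row } i .
\]
Put $w_i:=\sum_{j\in\cA}\pi_{ij}\sgn(z_j)$ and $\boldsymbol\xi:=\X^T\w/d$. Then $\|\w\|_\infty\le1$, and $\w$ is supported on $\Gamma(\cA)$.

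Let $j\in\cU$ and $i\in\Gamma(j)$. The columns other than $j$ contribute at most $1-\pi_{ij}$ to $w_i$ in absolute value, and $\sum_{i\in\Gamma(j)}(1-\pi_{ij})=\epsilon d$. Therefore
\[
\big|\xi_j-(1-\epsilon)\sgn(z_j)\mathbf 1_{\{j\in\cA\}}\big|\le\epsilon\qquad\text{for } j\in\cU .
\]
For $j\notin\cU$ we have $|\xi_j|\le c_j\le\epsilon+(1-\epsilon)e_j$. Together these bounds give
\[
\frac{\|\X\z\|_1}{d}\ge\langle\boldsymbol\xi,\z\rangle\ge(1-\epsilon)\|\z_\cA\|_1-\epsilon\|\z\|_1-(1-\epsilon)\sum_{\cG\notin\cS\cup\cS'}\ \sum_{j\in\cG}e_j|z_j| .
\]
By \eqref{eq:h} and \eqref{eq:u}, each inner sum is at most $h(\z_\cG,r|\cA|/k)$. Dividing by $1-\epsilon$ proves \eqref{eq:lemma}.
\end{proof}

We claim that, for all real $t\in[0,g]$,
\begin{equation}\label{eq:scale}
\sum_{\cG\in\cS}h(\z_\cG,t)\le\sum_{\cG\notin\cS}h(\z_\cG,rt)+\min\{1,t\}\,E(\z).
\end{equation}
This is trivial for $t=0$. For an integer $t\ge1$ it is the lemma, with $\cA$ made of the $t$ largest entries in magnitude of each block in $\cS$. Between consecutive integers the left side is linear and the right side is concave, so the claim follows.

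Let $\lambda:=\rho/(1+\rho)$, so that $\rho(1-\lambda)=\lambda$. By \eqref{eq:norm}, every $\bb$ satisfies
\[
\sum_\cG\sum_{\ell\ge0}\rho^{-\ell}h(\bb_\cG,gr^\ell)=\|\bb\|_*+\lambda\|\bb\|_1,
\qquad
\sum_\cG\sum_{\ell\ge0}\rho^{-\ell}h(\bb_\cG,gr^{\ell+1})=\rho\|\bb\|_*-\lambda\|\bb\|_1 .
\]
Take $t=gr^\ell$ in \eqref{eq:scale}, multiply by $\rho^{-\ell}$ and sum over $\ell\ge0$. We obtain
\[
\|\z_\cS\|_*+\lambda\|\z_\cS\|_1\le\rho\|\z_{\cS^c}\|_*-\lambda\|\z_{\cS^c}\|_1+\eta\Lambda_\rho\|\z\|_1+\nu ,
\]
which is the null-space property
\begin{equation}\label{eq:nsp}
\|\z_\cS\|_*+\mu\|\z\|_1\le\rho\|\z_{\cS^c}\|_*+\nu .
\end{equation}
Adding \eqref{eq:cone} and \eqref{eq:nsp} gives
\[
\mu\|\z\|_1+(1-\rho)\|\z_{\cS^c}\|_*\le2\sigma_k(\bs)_*+\nu ,
\]
and the first assertion follows. For $\rho<1$, the same inequality and \eqref{eq:nsp} give
\[
\|\z\|_*\le(1+\rho)\|\z_{\cS^c}\|_*+\nu\le\frac{1+\rho}{1-\rho}\big(2\sigma_k(\bs)_*+\nu\big)+\nu ,
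\]
which is the second assertion. \qed

\section{Proof of Theorem \ref{thm:neg}}\label{sec:neg}

We construct an expander that cannot distinguish a block-sparse vector from a multiple of the average of its translates.

Since $2\sum_{\ell<L}B^\ell\le4B^{L-1}\le g$, there is a vector $\vv\in\R^g$ of the following form. For each \emph{level} $\ell=0,\dots,L-1$ it has $B^\ell$ entries equal to $b^{-\ell}$ and $B^\ell$ entries equal to $-b^{-\ell}$. Its other entries are zero. Choose $B+1$ disjoint families of $k$ blocks. For $i=0,\dots,B$, let $\x_i$ equal $\vv$ on each block of the $i$-th family and vanish elsewhere. Number the families so that the given regularizer is largest at $\x_0$, and put
\[
\z:=\x_0-\frac1b\sum_{i=1}^B\x_i .
\]

\begin{lemma}\label{lem:gadget}
There is a $(K,d,\epsilon)$-model expander $\X=\X_1\oplus\X_2$, where $\X_1$ acts on the $k(B+1)$ chosen blocks and $\X_2$ on the others, such that $\ker\X_1=\R\z$. For large $M$ one can take $n<p$.
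\end{lemma}

\begin{proof}
\emph{Classes.} For a sign $\varsigma$, let $\cP_\ell^\varsigma$ be the set of level-$\ell$ coordinates of $\x_0$ on which $\z$ has sign $\varsigma$. Define $\cQ_\ell^\varsigma$ in the same way from the level-$\ell$ coordinates of $\x_1,\dots,\x_B$. These $4L$ classes partition the support of $\z$, and
\[
|\cP_\ell^\varsigma|=kB^\ell,\quad \z=\varsigma b^{-\ell}\text{ on }\cP_\ell^\varsigma;
\qquad
|\cQ_\ell^\varsigma|=kB^{\ell+1},\quad \z=\varsigma b^{-\ell-1}\text{ on }\cQ_\ell^\varsigma .
\]
Each $\cQ$-class is spread evenly over $kB$ blocks.

\emph{Rows.} We identify a row with its support and give it a positive rational weight. The \emph{load} of a column is the total weight of the rows containing it. We will make every load equal to $1$. If $d$ is a common denominator of the weights, repeating each row $d$ times its weight then gives a binary matrix with $d$ ones per column.

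For disjoint sets $\cC,\cD$ and $1\le s\le|\cD|$, let $\mathrm{Link}(\cC,\cD,s,\omega)$ consist of all rows $\{c\}\cup\cE$ with $c\in\cC$, $\cE\subseteq\cD$ and $|\cE|=s$. They have equal weights, chosen so that each column of $\cD$ receives load $\omega$. By double counting, each column of $\cC$ receives load $\omega|\cD|/(s|\cC|)$. The matrix $\X_1$ has three kinds of rows.
\begin{itemize}
\item \emph{Hub links.} Each class $\cD$ has size $kB^m$ and value $\varsigma b^{-m}$ for some $m$ and $\varsigma$. For each class we take $\mathrm{Link}(\cP_0^{-\varsigma},\cD,b^m,\epsilon_0)$.
\item \emph{Pair links.} We take $\mathrm{Link}(\cP_\ell^\varsigma,\cQ_{\ell-1}^{-\varsigma},1,1-\epsilon_0)$ for $1\le\ell\le L-1$ and both signs, and also $\mathrm{Link}(\cQ_{L-1}^+,\cQ_{L-1}^-,1,1-\epsilon_0)$.
\item \emph{Singletons.} Each column $j$ of the chosen blocks with $z_j=0$ gets the row $\{j\}$ with weight $1$.
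\end{itemize}

\emph{Loads.} Each class plays the role of $\cD$ in one hub link, which gives its columns load $\epsilon_0$. Each class other than $\cP_0^\pm$ lies in exactly one pair link. The two sides of a pair link have equal size, so this adds $1-\epsilon_0$. A column of $\cP_0^\pm$ instead receives, in the role of $\cC$ in hub links, the load
\[
\epsilon_0\Big(\sum_{m=0}^{L-1}a^m+\sum_{m=1}^{L}a^m\Big)=1-\epsilon_0,
\]
by the definition of $\epsilon_0$. So all loads equal $1$.

\emph{Kernel.} The entries of $\z$ sum to zero on every row. Conversely, a kernel vector vanishes on the singletons. Every class lies in a link with $s=1$, and such a link forces the vector to be constant on its two sides, with opposite values. In particular the values on $\cP_0^+$ and $\cP_0^-$ are opposite. The hub links determine all other values from these. Hence $\ker\X_1=\R\z$.

\emph{Expansion.} Let $\cW$ be a set of columns of $\X_1$ contained in $K$ blocks. Since all loads equal $1$,
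\begin{equation}\label{eq:def}
|\cW|-\frac{|\Gamma(\cW)|}{d}=\sum_{\text{rows}}\text{weight(row)}\cdot\big(|\text{row}\cap\cW|-1\big)_+ .
\end{equation}
Singletons contribute nothing. For a row $\{c\}\cup\cE$ of a hub link, the last factor is at most $|\cE\cap\cW|$. So the hub link of $\cD$ contributes at most $\epsilon_0|\cD\cap\cW|$, and all hub links together contribute at most $\epsilon_0|\cW|$.

In a pair link each row has weight $(1-\epsilon_0)/|\cD|$. Its side $\cD$ is a $\cQ$-class, so $|\cD\cap\cW|\le K|\cD|/(kB)$. The link therefore contributes at most
\[
\frac{|\cC\cap\cW|\,|\cD\cap\cW|}{|\cD|}\le\frac RB\,|\cC\cap\cW| .
\]
The sets $\cC$ of different pair links are disjoint. Thus \eqref{eq:def} is at most $(\epsilon_0+R/B)|\cW|=\epsilon|\cW|$.

\emph{The other blocks.} Let $\X_2$ be any ordinary expander of order $Kg$ with constant $\epsilon$. The identity matrix will do. For fixed order and constant there are also such expanders with $O(\log M)$ rows as $M\to\infty$; see \cite{BGIKS} or \cite[Chapter 13]{FR}. Repeat the rows of each of $\X_1,\X_2$ as many times as the degree of the other. This equalizes the degrees and preserves kernels and expansion. The two matrices use disjoint rows, so their direct sum satisfies \eqref{eq:exp}. With the second choice of $\X_2$ it has $O(\log M)$ rows, which is less than $p$ for large $M$.
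\end{proof}

For part (i), take $\bs:=\x_0$ and $\bb':=\frac1B\sum_{i=1}^B\x_i$. Then $\bs-\bb'=\z\in\ker\X$, and convexity gives $f(\bb')\le\max_i f(\x_i)=f(\bs)$.

For part (ii), scale the norm so that $\|\x_0\|=1$. Put $D_m:=\frac1b\sum_{i=1}^m\|\x_i\|$ and $D:=D_B\le B/b$. Let $m\in\{0,\dots,B\}$ be the least index with $D_m>(D-1)/2$, and take
\[
\bs:=\x_0-\frac1b\sum_{i=1}^m\x_i .
\]
The norm is additive over blocks and $\X$ is a direct sum, so a solution of \eqref{eq:program} vanishes outside the chosen blocks. It therefore has the form $\bs-\tau\z$. We have
\[
\|\bs-\tau\z\|=|1-\tau|\,(1+D_m)+|\tau|\,(D-D_m).
\]
Since $1+D_m>D-D_m$, the unique minimum is at $\tau=1$. Thus $\|\bh-\bs\|=\|\z\|=1+D$, while $\sigma_k(\bs)\le D_m$. If $m=0$, then $\sigma_k(\bs)=0$ and we are done. Otherwise $D\ge1$ and $D_m\le(D-1)/2+1/b$, so
\[
\frac{1+D}{D_m}\ge\frac{2(D+1)}{D-1+2/b}\ge\frac{2(B+b)}{B-b+2}.
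\]
The last step holds because the middle expression is nonincreasing in $D$, and $D\le B/b$. \qed

\section{Proof of Theorem \ref{thm:lq}}

For part (i), let $\z\in\ker\X$ and let $\cS$ be a set of $k$ blocks. The exponent dual to $q$ is $1/\alpha$. Choose a nonnegative vector $\boldsymbol\phi$ supported on $\cS$ such that, for each $\cG\in\cS$,
\[
\|\boldsymbol\phi_\cG\|_{1/\alpha}=1\qquad\text{and}\qquad\sum_{j\in\cG}\phi_j|z_j|=\|\z_\cG\|_q .
\]
Its entries are at most $1$. Apply Lemma~\ref{lem:scale} to $\cA_\tau:=\{j:\phi_j>\tau\}$ and integrate over $\tau\in(0,1)$. The left side becomes $\|\z_\cS\|_{q,1}$. On the right, Fubini's theorem and H\"older's inequality give, for any $\vv\in\R^g$,
\[
\int_0^1h\Big(\vv,\frac{r|\cA_\tau|}{k}\Big)d\tau=\int_0^\infty v^{\downarrow}(s)\,\phi^{\downarrow}\Big(\frac{ks}{r}\Big)ds\le\|\vv\|_q\Big(\frac rk\sum_j\phi_j^{1/\alpha}\Big)^{\alpha}=r^\alpha\|\vv\|_q .
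\]
Therefore
\begin{equation}\label{eq:lq}
\|\z_\cS\|_{q,1}\le r^\alpha\|\z_{\cS^c}\|_{q,1}+\eta\|\z\|_1 .
\end{equation}
H\"older's inequality also gives $h(\vv,t)\le t^\alpha\|\vv\|_q$. Hence $\|\z_{\cS^c}\|_1\le g^\alpha\|\z_{\cS^c}\|_{q,1}$. The lemma, with $\cA$ the union of the blocks in $\cS$, gives $\|\z_\cS\|_1\le(rg)^\alpha\|\z_{\cS^c}\|_{q,1}+\eta\|\z\|_1$. Adding these two bounds,
\[
(1-\eta)\|\z\|_1\le(1+r^\alpha)\,g^\alpha\|\z_{\cS^c}\|_{q,1}.
\]
Since $\eta/(1-\eta)=\epsilon/(1-2\epsilon)$, inequality \eqref{eq:lq} now yields $\|\z_\cS\|_{q,1}\le\rho_q\|\z_{\cS^c}\|_{q,1}$. For $\z=\bh-\bs$ and an optimal $\cS$, we conclude from \eqref{eq:cone} that
\[
\|\z\|_{q,1}\le(1+\rho_q)\|\z_{\cS^c}\|_{q,1}\le\frac{2(1+\rho_q)}{1-\rho_q}\,\sigma_k(\bs)_{q,1}.
\]

For part (ii), we use the links of Section~\ref{sec:neg}. Let $B$ be a large integer and $s:=\lfloor Bg^{1/q}\rfloor+1\le Bg$. Let $\cP^+$ and $\cP^-$ be single coordinates in two different blocks. Let $\cQ^+$ and $\cQ^-$ each be a union of $B$ further blocks, all distinct. Define $\z$ to be $\pm1$ on $\cP^\pm$, $\pm1/s$ on $\cQ^\pm$, and zero elsewhere. With $\epsilon_0:=1/(2+Bg/s)$, take the hub links
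\[
\mathrm{Link}(\cP^{-\varsigma},\cP^\varsigma,1,\epsilon_0),\qquad\mathrm{Link}(\cP^{-\varsigma},\cQ^\varsigma,s,\epsilon_0)\qquad(\varsigma=\pm)
\]
and the pair link $\mathrm{Link}(\cQ^+,\cQ^-,1,1-\epsilon_0)$. Treat the remaining columns as in Lemma~\ref{lem:gadget}. All loads equal $1$, and $\X\z=\mathbf 0$.

For any $\cW$ with $|\cW|\le Kg$, the hub links contribute at most $\epsilon_0|\cW|$ to \eqref{eq:def}. The pair link contributes at most $|\cW|^2/(Bg)\le(K/B)|\cW|$. As $B\to\infty$, the sum $\epsilon_0+K/B$ tends to $1/(2+g^\alpha)$, so it is eventually below $\epsilon$.

Finally, let $\bs$ be the restriction of $\z$ to $\cP^+\cup\cP^-$. Its $\ell_{q,1}$-norm is $2$. The vector $\bs-\z$ has the same measurements and norm $2Bg^{1/q}/s<2$. \qed

\section{Proof of Theorem \ref{thm:main}}

Let $L_0:=\lceil\ln g/\ln(1/r)\rceil$. Then $gr^{L_0}\le1$, so
\begin{equation}\label{eq:Lam}
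\Lambda_\rho\le\sum_{\ell=0}^{L_0-1}\rho^{-\ell}+\frac{\rho^{-L_0}}{1-r/\rho}.
\end{equation}
With $\rho=1$, Theorem~\ref{thm:pos} gives exact recovery whenever $\eta\Lambda_1<1/2$.

\medskip\noindent\textbf{Part (a):}
Let $T:=\ln(R\ln g)=\theta\ln g$, which tends to infinity. Fix $\delta\in(0,1)$ and take $\epsilon=(1-\delta)\theta/2$. For large $g$ we have $r\le2\theta/R=2Te^{-T}$, and so $\ln(1/r)\ge(1-o(1))T$. By \eqref{eq:Lam}, $\Lambda_1\le(1+o(1))/\theta$. Hence $\eta\Lambda_1\le(1-\delta+o(1))/2$, and $\ecvx\ge(1-\delta)\theta/2$ for large $g$.

For the converse, take $b=B=\lceil R\ln g\rceil$, and let $L$ be the largest integer with $4B^{L-1}\le g$. Then $L>\ln(g/4)/\ln B=(1-o(1))/\theta$ and $R/B\le1/\ln g=o(\theta)$. Theorem~\ref{thm:neg}(i) gives
\[
\ecvx\le\frac1{2L+1}+\frac RB\le(1+o(1))\frac\theta2 .
\]

\medskip\noindent\textbf{Part (b):}
Here $R=g^{\theta_0+o(1)}$. Let $L:=\lceil1/\theta_0\rceil$, so that $(L-1)\theta_0<1<L\theta_0$. Fix $\epsilon<1/(2L+1)$, which means that $\eta L<1/2$. Since $r\to0$ and $gr^L\to0$, we have $\Lambda_1\le L+gr^L/(1-r)=L+o(1)$. So exact recovery holds for large $g$.

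Conversely, $b=B=\lceil R\ln g\rceil$ satisfies $4B^{L-1}\le g$ for large $g$. Theorem~\ref{thm:neg}(i) then gives $\ecvx\le1/(2L+1)+1/\ln g$.

\medskip\noindent\textbf{Part (c):}
Let $\rho:=e^{-\kappa}=(C-2)/(C+2)$, so that $2(1+\rho)/(1-\rho)=C$. Put $u:=\sqrt{\kappa\ln g}$. Choose $\epsilon$ so that $\eta=\delta e^{-u}$, for a constant $\delta\in(0,1)$. Then $r\le e^{-u}$, so $L_0\le u/\kappa+1$ and $\rho^{-L_0}\le e^u/\rho$. By \eqref{eq:Lam}, $\Lambda_\rho\le c\,e^u$ for large $g$, where $c$ depends only on $C$. For small enough $\delta$ we get $\mu>0$, and Theorem~\ref{thm:pos} gives $\epsilon_C=\Omega(e^{-u})$.

Conversely, take $B=\lceil e^u\rceil$ and $b=\lceil\rho B\rceil+2$, which is at most $B$ for large $g$. Then $2(B+b)/(B-b+2)>C$. The largest $L$ with $4B^{L-1}\le g$ is $u/\kappa+O(1)$. Hence
\[
\epsilon_0\le\Big(\frac bB\Big)^L\le\rho^L\Big(1+\frac3{\rho B}\Big)^L=O(e^{-u}),
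\]
and also $R/B=O(e^{-u})$. Theorem~\ref{thm:neg}(ii) gives $\epsilon_C=O(e^{-u})$.

\medskip\noindent\textbf{Part (d):}
For $\epsilon=(1-\delta)g^{-\alpha}$ we have $r\to0$ and $\rho_q\to1-\delta$, so Theorem~\ref{thm:lq}(i) gives the lower bound. Theorem~\ref{thm:lq}(ii) gives $\epsilon_{q,1}\le1/(2+g^\alpha)$. \qed

\section{Comparison to state-of-the-art}

The closest result is \eqref{eq:old}, and we know of no later improvement of it. For the same program, Theorem~\ref{thm:lq} replaces $1/(4g+2)$ by $(1-o(1))/\sqrt g$. It also shows that this is optimal, even among ordinary expanders.

\begin{remark}
In the range \eqref{eq:old}, plain $\ell_1$-minimization already recovers all $k$-block sparse vectors. Indeed, for $\z\in\ker\X$, inequality \eqref{eq:scale} with $t=g$ gives $(1-\eta)\|\z_\cS\|_1\le\eta(g+1)\|\z_{\cS^c}\|_1$. This is a null-space property as soon as $\epsilon<1/(g+3)$.
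\end{remark}

\begin{remark}
An $\ell_{q,1}$-norm with $q$ close to $1$ is optimal up to a constant factor in Theorem~\ref{thm:main}(a). Take $\alpha=1/\ln g$ and $\epsilon=(1-\delta)\theta/(2e)$. Then $g^\alpha=e$ and, as in the proof of part (a), $r^\alpha\le1-(1-o(1))\theta$. So $\rho_q\le1-(\delta-o(1))\theta<1$.
\end{remark}

The idea of ranking all convex regularizers by the isometry constant they tolerate is due to Traonmilin, Gribonval and Vaiter \cite{TGV}; see also \cite{TG}. They work with the Euclidean RIP and find that the $\ell_1$-norm and the nuclear norm are optimal for sparse and low-rank recovery. Theorem~\ref{thm:main} solves the corresponding problem for block-model expanders, where the customary norm is far from optimal. Oymak et al.\ \cite{OJFEH} proved a different gap between convex and non-convex recovery. It concerns the number of random measurements needed by combinations of prescribed norms.

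Finally, model expanders were introduced to save rows. The following counting bound shows what our threshold means for that saving. It is a version, with explicit dependence on $\epsilon$, of the lower bound that Indyk and Razenshteyn \cite{IR} proved for constant $\epsilon$.

\begin{proposition}\label{prop:rows}
A $(2k,d,\epsilon)$-model expander with $\epsilon\le1/4$, $M\ge k/\epsilon$ and $n<p$ has
\[
n=\Omega\Big(\frac{kg\,\ln(p/(2k))}{\epsilon^2\ln(g/\epsilon)}\Big).
\]
\end{proposition}

\begin{proof}
Take $J=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$ disjoint families of $k$ blocks. By \eqref{eq:exp}, each has at least $\frac34kgd$ neighbours, and any two share at most $2\epsilon kgd$. Hence $n\ge(\frac34J-\epsilon J^2)kgd\ge kgd/(16\epsilon)$.

Since $n<p$, two columns share a row, so $2\epsilon d\ge1$. Thus $s:=\lfloor2\epsilon d\rfloor+1$ satisfies $s\le4\epsilon d\le d$. For any set of $ks$ rows, fewer than $2k$ columns have $s$ or more neighbours in it. Otherwise $2k$ such columns would have at most $ks+2k(d-s)<(1-\epsilon)2kd$ neighbours in total. A random set of $ks$ rows contains $s$ given rows with probability $\binom{ks}{s}/\binom ns\ge(ks/(en))^s$. With $y:=n/(ks)$, it follows that $p<2k(ey)^s$. Therefore
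\[
n=ksy\ge k\,\frac{y}{\ln(ey)}\,\ln\frac p{2k}.
\]
To finish, note that $y\ge\max\{1,g/(64\epsilon^2)\}$ and that $y/\ln(ey)$ is increasing for $y\ge1$.
\end{proof}

For bounded $R$, large $g$ and $\epsilon\le\ecvx$, this bound is $\Omega\big(kg\ln(M/k)\cdot\ln g/(\ln\ln g)^2\big)$. That exceeds the $O(kg\ln(M/k))$ rows needed by $\ell_1$-minimization with an ordinary expander. So the factor $\ln g$ saved in \cite{IR} cannot be carried over to any program \eqref{eq:program} by an argument that uses only model expansion of order $O(k)$.

\section{Conclusions}

The dependence on the block size in convex recovery from model expanders can be reduced from $1/g$ to $\ln\ln g/(2\ln g)$, and no further. The optimal program is linear, and its norm depends only on $g$, $\epsilon$ and $K/k$.

These thresholds are worst-case statements over all model expanders of all degrees. They do not limit a particular random ensemble, which may have useful properties beyond expansion. Our counterexamples also have large degree. It remains to find how the thresholds change when the degree is restricted, and what they are for overlapping groups and for trees.

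\begin{small}
\begin{thebibliography}{99}

\bibitem{BBC} B.~Bah, L.~Baldassarre, and V.~Cevher. Model-based sketching and recovery with expanders. In \emph{SODA}, 2014. arXiv:1402.1035.

\bibitem{BKS} B.~Bah, J.~Kurtz, and O.~Schaudt. Discrete optimization methods for group model selection in compressed sensing. arXiv:1904.01542.

\bibitem{BCDH} R.~Baraniuk, V.~Cevher, M.~Duarte, and C.~Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 56(4):1982--2001, 2010.

\bibitem{BGIKS} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff, and M.~Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Allerton}, 2008.

\bibitem{SLOPE} M.~Bogdan, E.~van den Berg, C.~Sabatti, W.~Su, and E.~Cand\`es. SLOPE: adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 9(3):1103--1140, 2015.

\bibitem{EM} Y.~Eldar and M.~Mishali. Robust recovery of signals from a structured union of subspaces. \emph{IEEE Trans. Inform. Theory}, 55(11):5302--5316, 2009.

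\bibitem{FMSSW} J.~Feldman, T.~Malkin, R.~Servedio, C.~Stein, and M.~Wainwright. LP decoding corrects a constant fraction of errors. \emph{IEEE Trans. Inform. Theory}, 53(1):82--89, 2007.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{IR} P.~Indyk and I.~Razenshteyn. On model-based RIP-1 matrices. In \emph{ICALP}, 2013. Revised version: arXiv:1304.3604.

\bibitem{KBH} A.~Kyrillidis, B.~Bah, R.~Hasheminezhad, Q.~Tran-Dinh, L.~Baldassarre, and V.~Cevher. Convex block-sparse linear regression with expanders -- provably. In \emph{AISTATS}, PMLR 51:19--27, 2016. arXiv:1603.06313.

\bibitem{OJFEH} S.~Oymak, A.~Jalali, M.~Fazel, Y.~Eldar, and B.~Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. arXiv:1212.3753.

\bibitem{TG} Y.~Traonmilin and R.~Gribonval. Stable recovery of low-dimensional cones in Hilbert spaces: one RIP to rule them all. arXiv:1510.00504.

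\bibitem{TGV} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

\bibitem{YL} M.~Yuan and Y.~Lin. Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. Ser. B}, 68(1):49--67, 2006.

\end{thebibliography}
\end{small}

\end{document}
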